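# Pessimistic Sampling in Gray-Box Markov Decision Processes Pays for One Strategy Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns a gray-box Markov decision process (MDP) from a limited number of runs should return a strategy together with a certified lower bound on its value. *Lower confidence bound* (LCB) sampling, introduced by Baier et al. as a model of habits, follows the strategy that is best in the worst case of a learned interval MDP. Since strategies share transitions, this strategy may change again and again. We ask how many samples the changes waste and prove that, to first order, they waste none. In every contracting MDP, the progress made under different near-optimal strategies adds up. Hence LCB sampling certifies at least as fast as if its whole budget had gone to the slowest of them. For acyclic MDPs in which every choice between optimal actions carries risk, we deduce that LCB sampling with little exploration strictly beats upper confidence bound sampling as soon as there is such a choice. Two examples show that LCB sampling need not form a habit at all, and that one riskless choice can reverse the comparison by any factor.

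## 1 Introduction

Reinforcement learning (RL) is usually judged by how well the learned strategy performs. In verification, the learner must also supply a lower bound on that performance, which we call the *certificate*. Finding a good strategy and certifying it call for different samples. The search needs breadth, whereas a certificate concerns one strategy, and samples spent on equally good alternatives may add nothing to it.

Baier, Dubslaff, Wienhöft, and Kiebel [2] proposed *lower confidence bound (LCB) sampling*, a rule inspired by human habits. The agent maintains an interval MDP and, apart from occasional random actions, follows the strategy with the best lower bound. They prove convergence and observe better certificates than under *upper confidence bound (UCB) sampling*. Their explanation is that the agent settles on one route. In an MDP, however, samples drawn for one strategy can help another strategy more, and the agent then switches. This can go on for the entire budget. It is therefore natural to ask: *how much does LCB sampling lose by changing its mind?*

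In this paper, we show that it loses nothing to first order. Each strategy has a *solo time*, the number of episodes needed to certify it up to an error $\gamma$ if it drives all the sampling. Credit every episode with the reciprocal of the solo time of the strategy that drives it. After a warm-up, the expected credit collected by good strategies before the certificate reaches its target is essentially at most one. This holds regardless of how many strategies take part, how they overlap, and how often they alternate.

The paper makes three contributions:

- A finite-sample additivity theorem for LCB sampling in all contracting MDPs, and a convergence rate with a sharp constant (Section 3).
- A condition under which LCB sampling provably yields better certificates than UCB sampling (Section 4).
- Examples showing that the rate does not come from habit formation and that the condition cannot be dropped (Section 5).

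**Related work.** Interval MDPs [6] underlie model-based statistical model checking of gray-box systems [1,2]. Recent work improves their confidence sets [12,14], whereas we study the sampling rule. To our knowledge, only convergence was known for LCB sampling. Standard tools give weaker rates than ours. Bounds for pessimism in offline RL [16] depend on the coverage of the data, and random actions guarantee only exponentially small coverage. The summation argument of regret analysis [8] charges every visited state-action pair, so it pays for a mixture of all strategies tried. Online pessimism has been analyzed in bandits with respect to regret and learning failures [3,17].

Closest in spirit is the work of Degenne and Koolen [5] on bandit problems with several correct answers. They show that mixing the sampling proportions of different answers can be costly, and they force their algorithm to stick to one answer. Our result says that LCB sampling needs no such device. The self-reinforcing bandit rule of Jourdan et al. [9] has guarantees that sum over arms. Li and Cheung [13] design a dedicated algorithm for finding a strategy above a threshold in episodic MDPs. We do not claim that interval certificates are statistically optimal for that task.

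For our UCB baseline, we borrow the reading of count bonuses as gradients of a concave function of visit frequencies (see, e.g., [18]). The even split of UCB among tied bandit arms is due to Kalvit and Zeevi [11]. Our error analysis uses a discrete form of the classical fact that convex functions preserve semimartingales [15].

**Supplements.** All proofs are in the appendix.

## 2 Preliminaries

We write $u\cdot V$ for inner products over states and $\langle d,g\rangle$ for inner products over state-action pairs. The symbols $o_P$ and $O_P$ denote orders in probability.

**Markov decision processes.** Let $\mathcal M=(S,A,\imath,G,R,T)$ be a finite MDP with initial state $\imath\notin G$, terminal goal states $G$, rewards $R\colon S\to\mathbb R$, and transition function $T$. All states are reachable from $\imath$. We assume that $\mathcal M$ is *contracting*: every strategy reaches $G$ almost surely. Let $E$ be the set of pairs $e=(s,a)$ with $a$ enabled in $s$. We write $p_e=T(s,a)$ and denote its support by $\mathit{Post}(e)$.

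**Value functions.** Strategies $\sigma$ are memoryless and deterministic. The value $V^\sigma(s)$ is the expected total reward from $s$, including the reward of the goal state. We put $V^*=\max_\sigma V^\sigma$ and call $\sigma$ *optimal* if $V^\sigma=V^*$. Let $d_s^\sigma(e)$ be the expected number of executions of $e$ from $s$. Put $d^\sigma=d^\sigma_\imath$ and $H=\max_{\sigma,s}\sum_e d_s^\sigma(e)$.

We use the following standard fact [4]. For $g\in\mathbb R^E$, the equations $V=R$ on $G$ and $V(s)=R(s)+\max_a\,[\,p_{s,a}\cdot V-g(s,a)\,]$ elsewhere have the unique solution
$$V(s)=\max_\sigma\big[V^\sigma(s)-\langle d_s^\sigma,g\rangle\big].\tag{1}$$
Every strategy that picks maximizing actions attains this maximum.

**Interval MDP learning.** We recall the algorithm of [2]. The agent knows $\mathcal M$ except for the values of the positive transition probabilities, for which it has a lower bound $p_{\min}>0$. Let $N_t\ge1$ be the number of probabilistic transitions and $\delta$ the error tolerance. After $k$ episodes, the pair $e$ has $n_k(e)$ samples, empirical distribution $\hat p_k(e)$, and *radius*
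$$r_k(e)=\frac{c}{\sqrt{\max\{n_k(e),1\}}},\qquad c=\sqrt{\tfrac12\ln(2N_t/\delta)}.$$
The set $Q_k(e)$ contains the distributions $q\ge p_{\min}$ on $\mathit{Post}(e)$ with $|q-\hat p_k(e)|_\infty\le r_k(e)$. The last constraint is absent if $n_k(e)=0$. The lower value function equals $R$ on $G$ and otherwise solves
$$\underline V_k(s)=R(s)+\max_a\min_{q\in Q_k(s,a)}q\cdot\underline V_k .$$
The upper value function $\overline V_k$ uses $\max$ in place of $\min$. If some $Q_k(e)$ is empty, any convention may be used. The *certificate* is $y_k=\underline V_k(\imath)$, and $\mathrm{gap}_k=V^*(\imath)-y_k$.

There are $K$ episodes of $N$ runs each. Runs are cut off after $|S|$ steps, so an episode has at most $B=N|S|$ transitions. Episode $k+1$ is driven by a strategy $\sigma_k$:

- Under *LCB sampling*, $\sigma_k$ picks maximizing actions for $\underline V_k$. In each step, with probability $\epsilon$, a uniformly random enabled action is taken instead.
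- Under *UCB sampling*, $\sigma_k$ picks maximizing actions for $\overline V_k$.

Ties are broken arbitrarily, and an action that has never been tried takes priority.

We make two simplifications relative to [2]. The interval Bellman equations are solved exactly. Moreover, $p_{\min}$ is a strict bound: all positive transition probabilities are at least $p_{\min}+\kappa$ for some $\kappa>0$.

**Accurate data.** Put $z_k(e)=\hat p_k(e)-p_e$. For $\theta\in(0,1)$, the pair $e$ is *accurate* at time $k$ if $|z_k(e)|_\infty\le\theta r_k(e)$. Let $\mathcal A(m,\theta)$ be the event that, at all times $k\le K$, every pair with $n_k(e)\ge m$ is accurate.

**Lemma 1.** *For every sampling rule and every integer $1\le m\le BK$,*
$$\mathbb P\big(\mathcal A(m,\theta)\big)\ \ge\ 1-2N_t\big(1+\log_2(BK/m)\big)\exp(-\theta^2c^2).$$

## 3 The cost of switching strategies

We first describe what it costs to certify one strategy, and then show that LCB sampling pays this cost only once.

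### 3.1 The price of a single strategy

Let $U_e$ be the set of vectors supported on $\mathit{Post}(e)$ whose entries lie in $[-1,1]$ and sum to zero. Define a seminorm and a weight by
$$\|V\|_e=\max_{u\in U_e}u\cdot V,\qquad w_e=\|V^*\|_e .$$
For a pair with two successors, $w_e$ is the absolute difference of their optimal values. We call $e$ *risky* if $w_e>0$, that is, if $V^*$ is not constant on $\mathit{Post}(e)$.

Let $x^\sigma(e)$ be the expected number of executions of $e$ in one LCB episode driven by $\sigma$, once all actions have been tried. This accounts for random actions and for the cut-off, and it is positive whenever $d^\sigma(e)$ is. The *price* of $\sigma$ is
$$\Phi(\sigma)=\sum_{e:\ d^\sigma(e)>0}\frac{d^\sigma(e)\,w_e}{\sqrt{x^\sigma(e)}} .$$
To first order, the intervals lower the value of an optimal $\sigma$ by $\sum_e d^\sigma(e)w_er_K(e)$. If $\sigma$ drives all $K$ episodes, then $n_K\approx Kx^\sigma$ and this loss is about $c\,\Phi(\sigma)/\sqrt K$. We therefore define the *solo time*
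$$K_\gamma(\sigma)=c^2\Phi(\sigma)^2/\gamma^2 .$$

### 3.2 Progress adds up over strategies

Suppose that we want to certify a target value $v$. Our main theorem bounds the effort spent on all strategies that exceed the target by a margin $\gamma$.

**Theorem 1.** *There is a constant $C$, polynomial in $|S|$, $|E|$, $N$, $H$, $1/\kappa$, and $\max|R|$, with the following property. Let $\epsilon\in[0,1]$, $v\in\mathbb R$, $\gamma\in(0,1]$, and $1/c\le\theta\le1/10$. Let $m$ be an integer with $Cc^2/(\theta\gamma)\le m\le BK$.*

*Let $k_0$ be the first time at which every pair has at least $m$ samples, and use LCB sampling from then on. Let $\tau$ be the first $k\ge k_0$ with $y_k\ge v$, and put*
$$I=\{k:\ k_0\le k<\min(\tau,K),\ \ V^{\sigma_k}(\imath)\ge v+\gamma\}.$$
*Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal A(m,\theta)}\sum_{k\in I}\frac1{K_\gamma(\sigma_k)}\Big]\ \le\ 1+25\,\theta .$$

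The warm-up may be sampled in any way. Its size per pair grows like $1/\gamma$, whereas solo times grow like $1/\gamma^2$.

The idea of the proof is as follows. Let $W=\sum_e d^\sigma(e)w_er(e)$ be the first-order loss of the current strategy. By Hölder's inequality, one episode raises $W^{-2}$ by roughly $1/(c^2\Phi(\sigma)^2)$ or more, *whatever counts earlier strategies have left behind*. A switch can only improve the certificate, so these gains accumulate.

The difficulty is that the error of the first-order approximation is much larger than the gain of one episode. Bounding it anew in each episode does not suffice. On $J$ identical bandit arms, round-robin sampling is almost greedy at all times, yet it needs $J$ times as many runs. We therefore use exact greediness and bound the *total* drift of the error (Lemma 6).

For $\epsilon>0$, the random actions supply the warm-up. Let $\Phi_{\max}$ be the largest price of an optimal strategy.

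**Theorem 2.** *Fix $\mathcal M$, $N$, and $\epsilon\in(0,1]$. If $\delta\to0$ and $K/c^2\to\infty$, then under LCB sampling, $\sigma_K$ is optimal and $\mathrm{gap}_K\ge0$ with probability tending to one, and*
$$\mathrm{gap}_K\ \le\ \big(\Phi_{\max}+o_P(1)\big)\,\frac{c}{\sqrt K}.$$
*If the optimal strategy is unique, this holds with equality.*

## 4 Comparison with UCB sampling

We now let $\mathcal M$ be acyclic, so that runs are never cut off, and let $D$ be the largest number of steps of a run. Let $P$ be the convex hull of the vectors $d^\sigma$ of optimal strategies, and let $E^*$ be the union of their supports. A *choice state* is a state with at least two pairs in $E^*$. We say that $\mathcal M$ has *risky choices* if all pairs of $E^*$ at choice states are risky. Put
$$\varphi(d)=\sum_{e\in E^*}w_e\sqrt{d(e)},\qquad \varphi_{\det}=\max_{\sigma\text{ optimal}}\varphi(d^\sigma),\qquad \varphi_{\rm mix}=\max_{d\in P}\varphi(d).$$

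**Theorem 3.** *Fix $N$, $\epsilon\in(0,1)$, and an acyclic MDP with risky choices. Let $K\to\infty$ with $K/c^2\to\infty$ and $c^2/\ln\ln K\to\infty$, for example with $\delta=1/K$.*

*(a) UCB sampling has $\mathrm{gap}_K=(\varphi_{\rm mix}+o_P(1))\,c/\sqrt{NK}$.*

*(b) LCB sampling has $\mathrm{gap}_K\le\big((1-\epsilon)^{-D/2}\varphi_{\det}+o_P(1)\big)\,c/\sqrt{NK}$.*

*(c) If there is a choice state, then $\varphi_{\det}<\varphi_{\rm mix}$. Otherwise the two are equal.*

Thus UCB sampling pays for the most expensive mixture of optimal strategies, and LCB sampling pays at most for the most expensive single one. If there is a choice state, LCB sampling is strictly better for all sufficiently small $\epsilon$.

For instance, suppose that $J$ optimal strategies attain $\varphi_{\det}$ and that no two of them share a risky pair. Their uniform mixture shows that $\varphi_{\rm mix}\ge\sqrt J\,\varphi_{\det}$. For the same certificate, UCB sampling then needs asymptotically at least $(1-\epsilon)^DJ$ times as many runs. This agrees with the factor of two suggested in [2] for a race track with two symmetric routes.

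## 5 Examples

Two questions remain about the scope of these results.

**(Q1)** Does Theorem 2 hold simply because LCB sampling soon settles on one strategy?

**(Q2)** Does the advantage over UCB sampling survive without risky choices?

In both examples, $N=1$ and unspecified rewards are zero. A *coin state* has one action, which leads with probability $1/2$ each to goals with rewards $1$ and $0$.

### 5.1 Habit formation (Q1)

Let $\alpha=\epsilon^2/4$. From $\imath$, two deterministic actions lead to $s_1$ and $s_2$. In $s_i$, the action *main* leads with probability $\alpha$ to a coin state $t_i$, and otherwise to a goal with reward $1/2$. The action *cross* leads deterministically, through a state with reward $-1$, to $t_{3-i}$.

There are two optimal strategies. They differ only at $\imath$ and have the same price. Because of the random actions, each of them samples its rival's coin more often than its own.

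**Proposition 1.** *Let $0<\epsilon<1/2$. In the limit of Theorem 2, each optimal strategy drives $(\frac12+o_P(1))K$ episodes, and $\mathrm{gap}_K\le(\sqrt{2\epsilon}\,\Phi_{\max}+o_P(1))\,c/\sqrt K$.*

> The answer to (Q1) is no. LCB sampling may never settle, and its certificate may then be better than that of either habit by any factor.

### 5.2 Riskless choices (Q2)

Let $\alpha=\epsilon/2$. The only action of $\imath$ leads with probability $\alpha$ to a coin state $t$, and otherwise to a state $s$. In $s$, one deterministic action leads to $t$ and another to a goal with reward $1/2$. Both are optimal and neither is risky.

**Proposition 2.** *In the limit of Theorem 3, UCB sampling has $\mathrm{gap}_K=(\alpha+o_P(1))\,c/\sqrt K$, whereas LCB sampling has $\mathrm{gap}_K\ge(\alpha/\sqrt\epsilon-o_P(1))\,c/\sqrt K$.*

> The answer to (Q2) is no. A pessimist avoids the coin whenever it can, although every certificate depends on that coin.

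## 6 Concluding remarks

We have shown that LCB sampling obtains the benefit of committing to a strategy without ever committing. This gives a proof, under an explicit condition, of the advantage over UCB sampling observed in [2].

Our results have two main limits. Lemma 1 needs a small error tolerance and says nothing for the value $\delta=0.1$ used in those experiments. Moreover, a warm-up by random actions alone can take time exponential in $|S|$, so the results concern certifying good strategies rather than finding them. It remains open whether a warm-up independent of $\gamma$ suffices, and whether Theorem 3 has an analogue for cyclic MDPs with cut-off runs.

## References

1. Ashok, P., Křetínský, J., Weininger, M.: PAC statistical model checking for Markov decision processes and stochastic games. CAV (2019)
2. Baier, C., Dubslaff, C., Wienhöft, P., Kiebel, S.J.: Strategy synthesis in Markov decision processes under limited sampling access. arXiv:2303.12718 (2023)
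3. Banihashem, K., Hajiaghayi, M., Shin, S., Slivkins, A.: Bandit social learning under myopic behavior. NeurIPS (2023)
4. Bertsekas, D.P., Tsitsiklis, J.N.: An analysis of stochastic shortest path problems. Math. Oper. Res. 16 (1991)
5. Degenne, R., Koolen, W.M.: Pure exploration with multiple correct answers. arXiv:1902.03475 (2019)
6. Givan, R., Leach, S., Dean, T.: Bounded-parameter Markov decision processes. Artif. Intell. 122 (2000)
7. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
8. Jaksch, T., Ortner, R., Auer, P.: Near-optimal regret bounds for reinforcement learning. JMLR 11 (2010)
9. Jourdan, M., Delahaye-Duriez, A., Réda, C.: An anytime algorithm for good arm identification. JMLR 27 (2026)
10. Kallenberg, L.C.M.: Linear Programming and Finite Markovian Control Problems. Mathematisch Centrum (1983)
11. Kalvit, A., Zeevi, A.: A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126 (2021)
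12. Kueffner, K., Meggendorfer, T., Weininger, M., Wienhöft, P.: Anytime-valid data-driven verification for MDPs. arXiv:2606.25797 (2026)
13. Li, Z., Cheung, W.C.: Pure exploration for a good policy in reinforcement learning with bandit feedback. arXiv:2605.23182 (2026)
14. Meggendorfer, T., Weininger, M., Wienhöft, P.: What are the odds? Improving the foundations of statistical model checking. arXiv:2404.05424 (2024)
15. Protter, P.E.: Stochastic Integration and Differential Equations, 2nd edn. Springer (2004)
16. Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., Russell, S.: Bridging offline reinforcement learning and imitation learning: a tale of pessimism. arXiv:2103.12021 (2021)
17. Sentenac, F., Lee, I., Szepesvári, C.: Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259 (2025)
18. Zhang, T., Rashidinejad, P., Jiao, J., Tian, Y., Gonzalez, J.E., Russell, S.: MADE: exploration via maximizing deviation from explored regions. NeurIPS (2021)

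## A Appendix

We write $\mathbb E_k$ for the expectation given the first $k$ episodes, $\Delta X_k=X_{k+1}-X_k$, and $d_k=d^{\sigma_k}$. For vectors, $|\cdot|$ is the $\ell_1$-norm.

### A.1 Accuracy and counts

*Proof of Lemma 1.* We may draw the successive outcomes of each pair in advance as an i.i.d. sequence. Fix a probabilistic transition, and let $S_n$ be its centered count among the first $n$ outcomes of its pair. Hoeffding's maximal inequality [7] states that $\mathbb P(\max_{n\le n'}|S_n|\ge a)\le2\exp(-2a^2/n')$. Hence the probability that $|S_n|>\theta c\sqrt n$ for some $n\in[n_0,2n_0)$ is at most $2\exp(-\theta^2c^2)$. At most $1+\log_2(BK/m)$ such blocks cover $[m,BK]$, and a union bound finishes the proof. ∎

**Lemma 2.** *Let $x_k=x^{\sigma_k}$ under LCB sampling, and $x_k=Nd_k$ under UCB sampling in an acyclic MDP. Then $\max_{k\le K}|n_k-\sum_{i<k}x_i|=O_P(\sqrt K)$.*

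*Proof.* Draw each episode first without the priority for untried actions, and redraw it from the first step at which the priority intervenes. At most $|E|$ episodes are redrawn. The counts of the first draws are bounded by $B$ and have conditional means $x_k$. The claim follows from Doob's $L^2$ inequality. ∎

### A.2 The lower bound as a penalized value

Define the *penalty* $g_k(e)=\max_{q\in Q_k(e)}(p_e-q)\cdot\underline V_k$. It is nonnegative if $e$ is accurate, because then $p_e\in Q_k(e)$. By (1),
$$\underline V_k(s)=\max_\sigma\big[V^\sigma(s)-\langle d_s^\sigma,g_k\rangle\big],\tag{2}$$
and under LCB sampling $\sigma_k$ attains the maximum. In particular, $\underline V_k(s)$ is a fixed convex $H$-Lipschitz function of $g_k$.

In this subsection and the next, we assume the hypotheses of Theorem 1. Put $\bar r=c/\sqrt m$, so that $1/m\le\bar r^2\le\theta\gamma/C$. The symbol $\lesssim$ hides a factor that is polynomial in the parameters listed in Theorem 1 and independent of $C$. By choosing $C$ large, we can make $\bar r$ small compared with any such factor. Since $m\ge B^2$ and $\theta c\ge1$, we also have
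$$B/n\le\theta c/\sqrt n\qquad\text{for }n\ge m.\tag{3}$$
We repeatedly use that $|z\cdot V|\le|z|_\infty\|V\|_e$ for zero-sum vectors $z$ supported on $\mathit{Post}(e)$.

**Lemma 3.** *Suppose that $n_k(e)\ge m$ and $|z_k(e)|_\infty\le\bar r$ for all $e$. Then $g_k=h_k+\rho_k$, where*
$$h_k(e)=r_k(e)w_e-z_k(e)\cdot V^*,$$
$$\rho_k(e)=r_k(e)\big(\|\underline V_k\|_e-w_e\big)-z_k(e)\cdot(\underline V_k-V^*).$$
*Moreover, $|g_k|\lesssim\bar r$, $|\underline V_k-V^*|\lesssim\bar r$, and $|\rho_k|\lesssim\bar r^2$. If $e$ is accurate, then $|h_k(e)-w_er_k(e)|\le\theta w_er_k(e)$.*

*Proof.* As $2\bar r\le\kappa$, the constraint $q\ge p_{\min}$ is redundant, so $Q_k(e)=\hat p_k(e)+r_k(e)U_e$. Hence
$$g_k(e)=r_k(e)\|\underline V_k\|_e-z_k(e)\cdot\underline V_k,$$
which gives the decomposition. By (2), $|\underline V_k-V^*|\lesssim|g_k|\lesssim\bar r\,|\underline V_k|$. For small $\bar r$ this implies $|\underline V_k|\le2|V^*|\lesssim1$, and the three bounds follow. The last claim is immediate. ∎

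We now condition on the history up to $k_0$, assuming that $k_0\le K$ and that all pairs are accurate at $k_0$. Let $\nu$ be the first $k\ge k_0$ at which $y_k\ge v$, some pair is inaccurate, or $k=K$. Until the end of Section A.4, sums over $k$ range over $k_0\le k<\nu$.

**Lemma 4.** *Let $k_0\le k<\nu$ and $e\in E$. Write $n,r,z,h$ for the quantities of $e$ at time $k$, and put $j=\Delta n$ and $x=x^{\sigma_k}(e)$. Then*
$$|\Delta r|,\ |\Delta z|_\infty\le\frac jn,\qquad |\mathbb E_k\Delta z|_\infty\le-\mathbb E_k\Delta r,\qquad -\mathbb E_k\Delta h\ge(1-6\theta)\frac{w_e\,x\,r^3}{2c^2}.$$

*Proof.* We have $j\le B$ and $\mathbb E_kj=x$. The mean value theorem and (3) give
$$(1-2\theta)\frac{jr}{2n}\ \le\ -\Delta r\ \le\ \frac{jr}{2n}.$$
Let $Y$ be the sum of the vectors $\mathbf 1_{s'}-p_e$ over the $j$ new outcomes $s'$ of $e$. Then $\mathbb E_kY=0$, $|Y-jz|_\infty\le j$, and $\Delta z=(Y-jz)/(n+j)$. This proves the first claim.

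Replacing the denominator $n+j$ by $n$ changes each entry of $\Delta z$ by at most $Bj/n^2\le\theta rj/n$. Since $|z|_\infty\le\theta r$, we obtain $|\mathbb E_k\Delta z|_\infty\le2\theta xr/n$. The second claim follows from $\theta\le1/10$. Finally,
$$-\mathbb E_k\Delta h\ \ge\ w_e\Big((1-2\theta)\frac{xr}{2n}-2\theta\frac{xr}n\Big),$$
and $r/n=r^3/c^2$. ∎

Since $\theta\bar r+B/m\le\bar r$, Lemma 3 applies at all times $k_0\le k\le\nu$, including $\nu$. For an adapted vector process $X$, define its *total drift* by
$$[X]=\mathbb E\sum_k|\mathbb E_k\Delta X_k| .$$

**Lemma 5.** *If $F$ is convex and $L$-Lipschitz and $|X_\nu-X_{k_0}|\le b$, then $[F(X)]\le L(2[X]+b)$.*

*Proof.* Let $u_k$ be a subgradient of $F$ at $X_k$. Then $\Delta F(X_k)=u_k^{\top}\Delta X_k+\lambda_k$ with $\lambda_k\ge0$. Summing and taking expectations gives $\mathbb E\sum_k\lambda_k\le Lb+L[X]$. Also, $[F(X)]\le L[X]+\mathbb E\sum_k\lambda_k$. ∎

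**Lemma 6.** *We have $[\rho]\lesssim\bar r^2$ and $\sum_k|\Delta\rho_k|^2\lesssim\bar r^4$. Moreover, $|\Delta\underline V_k|\lesssim\bar r^2$ for $k_0\le k<\nu$.*

*Proof.* Put $a_k=\sum_e\Delta n_k(e)/n_k(e)$, so that $a_k\lesssim1/m\le\bar r^2$. For $j\le B\le n$ we have $(j/n)^2\le2B\big(\frac1n-\frac1{n+j}\big)$. Telescoping gives $\sum_ka_k^2\lesssim\bar r^2$.

By (2) and Lemmas 3 and 4,
$$|\Delta\underline V_k|\lesssim|\Delta g_k|\lesssim a_k+\bar r\,|\Delta\underline V_k|,$$
so $|\Delta\underline V_k|\lesssim a_k$. This proves the last claim.

Up to signs, $\rho(e)$ is a sum of at most $|S|+1$ products $XY$. Here $X$ is $r(e)$ or an entry of $z(e)$, and $Y$ is $\|\underline V\|_e-w_e$ or an entry of $\underline V-V^*$. Both factors are $\lesssim\bar r$ in absolute value and have increments $\lesssim a_k$. Thus $|\Delta\rho_k|\lesssim\bar ra_k$, which proves the second claim.

Since $r(e)$ is nonincreasing, $[r(e)]\le\bar r$. By Lemma 4, $[X]\lesssim\bar r$ for every first factor, and hence $[h]\lesssim\bar r$. Apply Lemma 5 first to (2) and then to $\|\cdot\|_e$. For every second factor, this gives
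$$[Y]\lesssim[g]+\bar r\lesssim[\rho]+\bar r .$$
The identity $\Delta(XY)=X\Delta Y+Y\Delta X+\Delta X\Delta Y$ now yields
$$[\rho]\ \lesssim\ \bar r\big([\rho]+\bar r\big)+\mathbb E\sum_ka_k^2\ \lesssim\ \bar r\,[\rho]+\bar r^2 .$$
As $[\rho]$ is finite and $\bar r$ is small, the first claim follows. ∎

### A.3 Additivity

*Proof of Theorem 1.* The random variable to be bounded vanishes unless $k_0<K$, all pairs are accurate at $k_0$, and $y_{k_0}<v$. We condition on such a history. On $\mathcal A(m,\theta)$ we have $\nu=\min(\tau,K)$. It therefore suffices to treat the sum over
$$I'=\{k:\ k_0\le k<\nu,\ V^{\sigma_k}(\imath)\ge v+\gamma\}.$$

By Lemma 3, there is a constant $C_1\lesssim1$ with $|\langle d^\sigma,\rho_k\rangle|\le C_1\bar r^2$ for all $\sigma$. Put $\gamma'=\gamma-C_1\bar r^2\ge(1-\theta C_1/C)\gamma$. Let $f(y)=(v+\gamma'-y)^{-2}$ for $y\le v$, and continue $f$ along its tangent for $y>v$. Then $f$ is positive, increasing, and convex, and $f'\le2/\gamma'^3$.

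The strategy $\sigma_k$ attains the maximum in (2) at time $k$ and is still a candidate at time $k+1$. Hence $\Delta y_k\ge-\langle d_k,\Delta g_k\rangle$. By convexity,
$$\Delta f(y_k)\ \ge\ Z_k:=-f'(y_k)\langle d_k,\Delta g_k\rangle .$$
Since $y_{\nu-1}<v$, the last claim of Lemma 6 bounds the overshoot of $y_\nu$. So for some $C_2\lesssim1$,
$$\sum_kZ_k\ \le\ f(y_\nu)\ \le\ \gamma'^{-2}+C_2\bar r^2\gamma'^{-3}.\tag{4}$$

Put $W_k=\sum_ed_k(e)w_er_k(e)$ and $x_k=x^{\sigma_k}$. Each nonzero term of $W_k$ factors as $(d\,w\,x\,r^3)^{1/3}(d\,w/\sqrt x)^{2/3}$. Hölder's inequality thus gives
$$W_k^3\ \le\ \Phi(\sigma_k)^2\sum_ed_k(e)\,w_e\,x_k(e)\,r_k(e)^3.\tag{5}$$
For $k\in I'$, Lemma 3 gives
$$v+\gamma-y_k\le\langle d_k,g_k\rangle\le(1+\theta)W_k+C_1\bar r^2 .$$
Hence $W_k>0$, $\Phi(\sigma_k)>0$, and $f'(y_k)\ge2\big((1+\theta)W_k\big)^{-3}$. Together with Lemma 4 and (5), this yields
$$-f'(y_k)\langle d_k,\mathbb E_k\Delta h_k\rangle\ \ge\ \frac{1-6\theta}{(1+\theta)^3c^2\Phi(\sigma_k)^2}\ \ge\ \frac1{(1+24\theta)\,c^2\Phi(\sigma_k)^2},$$
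where the last step uses $\theta\le1/10$. For $k\notin I'$, the left-hand side is nonnegative by Lemma 4. Therefore
$$\sum_k\mathbb E_kZ_k\ \ge\ \sum_{k\in I'}\frac1{(1+24\theta)\,c^2\Phi(\sigma_k)^2}-\frac{2H}{\gamma'^3}\sum_k|\mathbb E_k\Delta\rho_k|.\tag{6}$$

Take expectations in (4) and (6), and apply Lemma 6. For some $C_3\lesssim1$,
$$\mathbb E\sum_{k\in I'}\frac1{K_\gamma(\sigma_k)}\ \le\ (1+24\theta)\,\frac{\gamma^2}{\gamma'^2}\Big(1+\frac{C_3\bar r^2}{\gamma'}\Big).$$
Since $\bar r^2\le\theta\gamma/C$, this is at most $1+25\theta$ for large enough $C$. ∎

### A.4 The rate of LCB sampling

*Proof of Theorem 2.* Fix $\lambda>0$ and put
$$\gamma=\frac{(\Phi_{\max}+\lambda)c}{\sqrt K},\qquad v=V^*(\imath)-\gamma,$$
$$L=\min\{c,\gamma^{-1/2}\},\qquad\theta=L^{-1/2},\qquad m=\Big\lceil\frac{c^2}{L\gamma^2}\Big\rceil .$$
Then $\gamma\to0$, $L\to\infty$, $m=\Theta(K/L)$, and $\bar r^2\le\gamma^{3/2}=o(\theta\gamma)$. So the hypotheses of Theorem 1 eventually hold. As $\theta^2c^2\ge L$, Lemma 1 shows that $\mathcal A=\mathcal A(m,\theta)$ has probability tending to one. Since $\epsilon>0$, all $x^\sigma(e)$ are positive, and Lemma 2 gives $k_0=O_P(m)=o_P(K)$.

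Whenever $k\ge k_0$ and all pairs are accurate, we have
$$V^{\sigma_k}\ge\underline V_k\ge V^*-O(\bar r).$$
There are finitely many strategies, so $\sigma_k$ is then optimal. This proves the first assertion and shows that $I'$ contains all $k_0\le k<\nu$.

*Concentration.* Let $k_0\le k<\nu$. By Lemma 4, $|\Delta h_k(e)|\le2Bw_er_k(e)^2/c^2$. The nonzero products $d^\sigma(e)w_e$ are bounded below by a positive constant, so
$$|\langle d_k,\Delta h_k\rangle|=O(W_k^2/c^2).$$
By Lemma 3,
$$(1-\theta)W_k\le V^*(\imath)-y_k+C_1\bar r^2=O(v+\gamma'-y_k).$$
Hence $f'(y_k)|\langle d_k,\Delta h_k\rangle|=O(1/(c^2\gamma))$. With Lemma 6, we get the deterministic bound
$$\sum_kZ_k^2=O\Big(\frac K{c^4\gamma^2}+\frac{\bar r^4}{\gamma^6}\Big)=o(\gamma^{-4}).$$
By Chebyshev's inequality, the martingale sum $\sum_k(Z_k-\mathbb E_kZ_k)$ is $o_P(\gamma^{-2})$. So is the last term of (6), by Lemma 6 and Markov's inequality. Now (4) and (6) give
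$$\nu-k_0\ \le\ (1+o_P(1))\frac{c^2\Phi_{\max}^2}{\gamma^2}=(1+o_P(1))\Big(\frac{\Phi_{\max}}{\Phi_{\max}+\lambda}\Big)^2K .$$
This holds trivially if $\nu=k_0$. Thus, with probability tending to one, $\mathcal A$ holds and $\nu<K$, which forces $y_\nu\ge v$.

*Persistence.* On this event, $(1-\theta)W_\nu\le\gamma+C_1\bar r^2$. Radii never increase, so using the optimal strategy $\sigma_\nu$ in (2) at time $K$ gives
$$\mathrm{gap}_K\le\langle d_\nu,g_K\rangle\le(1+\theta)W_\nu+C_1\bar r^2\le(1+o(1))\gamma .$$
Since $\lambda$ was arbitrary, the bound follows.

If $\sigma$ is the only optimal strategy, then $n_K=Kx^\sigma+o_P(K)$ by Lemma 2. Lemma 3 then gives $\mathrm{gap}_K=\langle d^\sigma,g_K\rangle=(\Phi(\sigma)+o_P(1))\,c/\sqrt K$. ∎

### A.5 UCB sampling

**Lemma 7.** *Let $\mathcal M$ be acyclic with risky choices. Then $\varphi$ has a unique maximizer $d^*$ on $P$. It is positive on $E^*$, and*
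$$\sum_{e\in E^*}\frac{d(e)\,w_e}{\sqrt{d^*(e)}}=\varphi_{\rm mix}\qquad\text{for all }d\in P .$$

*Proof.* The nonnegative solutions of the flow equations
$$\sum_ad(s,a)=\mathbf 1_{s=\imath}+\sum_ed(e)p_e(s)\qquad(s\notin G)$$
form the convex hull of all vectors $d^\sigma$ [10]. Moreover,
$$V^*(\imath)-V^\sigma(\imath)=\sum_{(s,a)}d^\sigma(s,a)\big(V^*(s)-R(s)-p_{s,a}\cdot V^*\big),$$
and all brackets are nonnegative. So the brackets vanish on $E^*$. It follows that $P$ is the set of nonnegative solutions supported on $E^*$, and that $V^\sigma(\imath)=V^*(\imath)$ if and only if $d^\sigma\in P$.

Let $d^*$ be a maximizer. It is positive on every risky pair of $E^*$. Otherwise, a step of size $t$ towards a point of $P$ that uses this pair would gain order $\sqrt t$ and lose $O(t)$. Every other pair of $E^*$ is the only one at its state and receives the whole inflow. By induction in topological order, $d^*>0$ on $E^*$.

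Thus $d^*$ lies in the relative interior of $P$, and the derivative of $\varphi$ in each direction $d-d^*$ vanishes. This is the stated identity.

Finally, two distinct points of $P$ have the same inflow at the topologically first state where they differ. That state is a choice state, so they differ on a risky pair. Hence $\varphi$ is strictly concave on $P$. ∎

*Proof of Theorem 3.* For (c), note that $P$ is a single point if there is no choice state. Otherwise, $d^*$ uses two actions at some state and so differs from every $d^\sigma$. Part (b) follows from Theorem 2 and $x^\sigma\ge N(1-\epsilon)^Dd^\sigma$.

For (a), put $\zeta=c/\sqrt K$ and choose $\theta\to0$ with $\theta^2c^2\ge2\ln\ln K$. By Lemma 1, we may work on $\mathcal A(1,\theta)$. All estimates below hold with probability tending to one. For all $e$ and $k\le K$,
$$p_e+\min\{(1-\theta)r_k(e),\kappa\}\,U_e\ \subseteq\ Q_k(e)\ \subseteq\ p_e+(1+\theta)r_k(e)\,U_e.\tag{7}$$
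All value functions are bounded, by acyclicity. Put
$$b_k(e)=\max_{q\in Q_k(e)}(q-p_e)\cdot\overline V_k\ge0,\qquad u_k=\overline V_k(\imath)-V^*(\imath).$$
Applying (1) with $g=-b_k$ gives $\overline V_k\ge V^*$ and
$$\langle d^*,b_k\rangle\ \le\ u_k=\langle d_k,b_k\rangle-\big(V^*(\imath)-V^{\sigma_k}(\imath)\big).\tag{8}$$

*Step 1: most episodes are regular.* The $i$-th sample of $e$ is drawn in an episode that starts with at least $i-B$ samples of $e$. Hence
$$\sum_{k<K}\Delta n_k(e)\,r_k(e)\le c\big(B+2\sqrt{n_K(e)}\big).$$
Use the coupling from Lemma 2 to replace $\Delta n_k(e)$ by $Nd_k(e)$. This changes the sum by $O(c)$ plus a martingale of variance $O(c^2\ln K)$. Thus
$$\sum_{k<K}d_k(e)r_k(e)\le\frac{2c}N\sqrt{n_K(e)}+o(c\sqrt K).\tag{9}$$
By (7)–(9),
$$\sum_{k<K}\big(u_k+V^*(\imath)-V^{\sigma_k}(\imath)\big)=O(\zeta K).$$
Call $k$ *regular* if $d_k\in P$ and $u_k\le\sqrt\zeta$. Then all but $o(K)$ indices are regular. By Lemma 2, $n_k$ is within $o(K)$ of $NkP$, uniformly in $k\le K$. Hence
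$$\varphi(n_k)\le\sqrt{Nk}\,\varphi_{\rm mix}+o(\sqrt K).\tag{10}$$

*Step 2: $n_K/(NK)\to d^*$.* If $\varphi_{\rm mix}=0$, there is no choice state and the claim follows from Step 1. So let $\varphi_{\rm mix}>0$, and let $k$ be regular.

For $e=(s,a)\in E^*$ we have $(\overline V_k-V^*)(s)\ge p_e\cdot(\overline V_k-V^*)$. By induction from $\imath$, the difference $\overline V_k-V^*$ is $O(\sqrt\zeta)$ at all successors of pairs in $E^*$. Hence $\|\overline V_k\|_e=w_e+o(1)$ on $E^*$, and (7)–(9) give
$$\sum_{k\text{ regular}}u_k\le\frac{2c}N\varphi(n_K)+o(c\sqrt K).$$

On the other hand, (8) forces $b_k(e)=o(1)$ on $E^*$. For risky $e\in E^*$, (7) then implies $r_k(e)=o(1)$ and $b_k(e)\ge(1-o(1))w_er_k(e)$. By (8) and the Cauchy–Schwarz inequality,
$$u_k\ \ge\ (1-o(1))\,c\sum_{e\in E^*\text{ risky}}\frac{d^*(e)w_e}{\sqrt{n_k(e)}}\ \ge\ (1-o(1))\frac{c\,\varphi_{\rm mix}^2}{\varphi(n_k)} .$$
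By (10), the sum over regular $k$ is at least $(1-o(1))\,2c\,\varphi_{\rm mix}\sqrt{K/N}$.

Comparing the two bounds gives $\varphi(n_K/(NK))\ge\varphi_{\rm mix}-o(1)$. The claim follows from Step 1, compactness of $P$, and uniqueness of $d^*$.

*Step 3: the certificate.* Now $r_K(e)=O(\zeta)$, and hence $g_K(e)=O(\zeta)$, on $E^*$. Using an optimal strategy in (2) shows that $0\le V^*-\underline V_K=O(\zeta)$ at $\imath$ and at all successors of pairs in $E^*$. By (7), $g_K(e)=(w_e+o(1))r_K(e)$ on $E^*$.

Since $g_K\ge0$, only strategies with $d^\sigma\in P$ can attain the maximum in (2) at $\imath$. For each of them, Step 2 and Lemma 7 give $\langle d^\sigma,g_K\rangle=(\varphi_{\rm mix}+o(1))\,c/\sqrt{NK}$. ∎

### A.6 The examples

*Proof of Proposition 1.* Let $e_i$ be the pair at $t_i$, and let $\sigma^i$ be the optimal strategy that moves to $s_i$. The pairs $e_1,e_2$ have weight one and are the only risky pairs. Put $\beta=\epsilon/2$, so that $\alpha=\beta^2$. Under $\sigma^i$, the pairs $e_i$ and $e_{3-i}$ are sampled at the respective rates
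$$x_{\rm own}=(1-\beta)^2\alpha+\beta^2,\qquad x_{\rm riv}=\beta(1-\beta)(1+\alpha).$$
Thus $\Phi_{\max}=\alpha/\sqrt{x_{\rm own}}$ and $x_{\rm riv}-x_{\rm own}=(1-2\beta)(\beta-(1-\beta)\alpha)>0$.

Use the parameters from Section A.4, and note that $r_k(e_i)\ge c/\sqrt K$ and $\bar r^2=o(c/\sqrt K)$. On $\mathcal A$ and for $k_0\le k\le K$, the strategy $\sigma_k$ is a $\sigma^i$ that minimizes
$$\langle d^{\sigma^i},g_k\rangle=(1+o(1))\,\alpha\,r_k(e_i).$$
Put $\Gamma_k=n_k(e_1)-n_k(e_2)$. There is thus a sequence $\xi\to0$ with $\xi K\ge1$ such that $\Gamma_k>\xi K$ implies $\sigma_k=\sigma^1$, and $\Gamma_k<-\xi K$ implies $\sigma_k=\sigma^2$. In both cases, the drift of $\Gamma$ points towards zero.

Apply Lemma 2 after the last $k\le K$ with $k=k_0$ or $|\Gamma_k|\le\xi K$. Since $|\Gamma_{k_0}|\le k_0$, this gives $\Gamma_K=o_P(K)$. If $\sigma^i$ drives $K_i$ episodes, Lemma 2 also gives
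$$\Gamma_K=(x_{\rm riv}-x_{\rm own})(K_2-K_1)+o_P(K).$$
Hence $K_i=K/2+o_P(K)$. Both coins are therefore sampled at the asymptotic rate $\bar x=(x_{\rm own}+x_{\rm riv})/2$, and $\mathrm{gap}_K=(\alpha/\sqrt{\bar x}+o_P(1))\,c/\sqrt K$. The claim follows from $\bar x\ge\epsilon/4$ and $x_{\rm own}\le\epsilon^2/2$. ∎

*Proof of Proposition 2.* Let $e$ be the pair at $t$, and work on $\mathcal A(1,\theta)$ with $\theta$ as in Section A.5. The inclusions (7) do not need risky choices, and they give $\underline V_k(t)<1/2<\overline V_k(t)$ for all $k\le K$.

So in $s$, the UCB strategy always moves to $t$, and $n_K(e)=K-O(1)$. The LCB strategy always moves to the goal, and Lemma 2 gives
$$n_K(e)=\big(\alpha+(1-\alpha)\epsilon/2+o_P(1)\big)K\le(\epsilon+o_P(1))K .$$
In both cases, $\underline V_K(s)=1/2$ and $\underline V_K(t)=1/2-(1+o(1))r_K(e)$, and the worst-case probability of moving from $\imath$ to $t$ is $\alpha+o(1)$. Hence $\mathrm{gap}_K=(\alpha+o(1))\,c/\sqrt{n_K(e)}$, which gives both claims. ∎
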